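# Compact linear programs for neighborhoods of perfect matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Eisenbrand and Ventura gave a compact formulation of the constraints of the perfect matching polytope that are active at one vertex. By a theorem of Rothvoß, the whole polytope has none. We ask how much of the polytope a compact linear program can describe exactly, and we give two answers. First, every subpolytope with a compact formulation yields another one that agrees with the perfect matching polytope around all perfect matchings of the first. Thus a single linear program of size $O(n^4)$ tests the optimality in $K_n$ of each of the $(n/2)!$ perfect matchings across a fixed balanced bipartition. Second, the points in which all but at most $q$ edges of a given perfect matching have value at least $1/k$ lie in a subpolytope with a formulation of size $2^{O(q)}n^{O(k)}$. For $K_n$, $1\le q\le n/2$ and $2\le k\le\sqrt n$, this is optimal up to the constants in the exponents. In particular, the part of the perfect matching polytope of $K_n$ within $\ell_1$-distance $r$ of a vertex has a compact formulation if and only if $r=O(\log n)$.

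**Keywords:** Matching, extended formulation, radial cone, nonnegative rank.

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes that has a perfect matching. We write $\chi^F$ for the characteristic vector of $F\subseteq E$, $x(F)$ for $\sum_{e\in F}x_e$, and $\delta(U)$ for the set of edges with exactly one end in $U$. Edmonds [6] proved that the perfect matching polytope $P(G)=\operatorname{conv}\{\chi^M \mid M \text{ a perfect matching}\}$ is the solution set of

$$
\begin{aligned}
x(\delta(u))&=1 &&\text{for all } u\in V,\\
x_e&\ge 0 &&\text{for all } e\in E,\\
x(\delta(U))&\ge 1 &&\text{for all } U\subseteq V,\ |U| \text{ odd}.
\end{aligned}\tag{1}
$$

A *formulation* of a polyhedron $R\subseteq\mathbb R^E$ is a linear system, possibly with additional variables, whose solution set projects onto $R$. Its *size* is its number of inequalities, and it is *compact* if the size is polynomial in $n$. Rothvoß [14] proved that every formulation of $P(K_n)$ has size $2^{\Omega(n)}$. Braun and Pokutta [5] and Sinha [16] obtained lower bounds for approximations.

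Near a single point the polytope is much simpler. Eisenbrand and Ventura [8] gave a formulation of size $O(n^3)$ for the cone defined by the constraints of (1) that are active at a given vertex $\chi^M$. The resulting linear program tests whether $M$ is optimal. Walter and Weltge [17] extended this to the cone at an arbitrary point. They also showed that the corresponding cones of the odd cut polyhedron need exponential size, so efficient optimization alone does not provide such formulations. Recently Kolman, Koreček and Tiwary [12], and concurrent work discussed there, expressed the maximum weight of a perfect matching as the difference of the values of two compact linear programs. These programs describe auxiliary polytopes rather than parts of $P(G)$.

The cone of [8] is built for one matching, and it describes only the directions in which one can leave it. This suggests a question that we have not found in the literature. *Around how many perfect matchings, and up to which distance, can one compact linear program agree with $P(G)$?*

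In Section 2 we prove that, if a polytope $Q\subseteq P(G)$ has a formulation of size $\sigma$, then an explicit system of size $O(|E|(\sigma+|E|))$ describes a subpolytope of $P(G)$ that agrees with $P(G)$ within $\ell_1$-distance 1 of every perfect matching in $Q$. This leads to a characterization of the families of perfect matchings that share a compact optimality test. The perfect matchings of any bipartite subgraph form such a family, although the intersection of their active cones can require exponential size.

In Section 3 we fix one perfect matching and show that the part of $P(G)$ within $\ell_1$-distance $r$ of it has a formulation of size $2^{O(r)}n^{O(1)}$. For $\ell_\infty$-distance $1-1/k$ the size is $n^{O(k)}$. Both bounds come from one theorem, which concerns only the size of the formulation and not the time needed to construct it. For complete graphs, $r\le n$ and $k\le\sqrt n$, matching lower bounds follow from [14] and [16].

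The closest earlier result to this theorem is due to Kaibel, Pashkovich and Theis [10]. They describe the convex hull of the matchings with $r$ edges in size $2^{O(r)}n^2\log n$, and we borrow their use of perfect hashing [1]. Our neighborhood, however, is not the convex hull of the nearby matchings. It contains a step along every alternating cycle, however long, so its vertices need not differ from $\chi^M$ in few coordinates.

## 2. A compact formulation around many perfect matchings

A polyhedron $R\subseteq\mathbb R^E$ *tests* the perfect matching $M$ if $\chi^M\in R$ and the following holds for every $c\in\mathbb R^E$: the point $\chi^M$ maximizes $c^Tx$ over $R$ if and only if $M$ has maximum weight among all perfect matchings of $G$.

Let $Q=\{x\in\mathbb R^E\mid \exists y:\ Ax+By\le b\}$ be a nonempty polyhedron with a formulation of size $\sigma$. Some rows of this system may be equations. We want to test all perfect matchings in $Q$ at once. The construction of [8] contracts edges of the matching, which is impossible if the matching is unknown. Instead we multiply the system of $Q$ by new variables, in the manner of Balas [2] and Lovász and Schrijver [13]. For each edge $f$ we introduce a scalar $w_f$ and vectors $z^f\in\mathbb R^E$ and $y^f$, subject to

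$$
Az^f+By^f\le w_f\,b,\quad w_f\ge0\quad(f\in E),\qquad w(E)=1. \tag{2}
$$

Regard the vectors $z^f$ as the columns of a matrix. Its rows will serve as capacities. Orient $G$ arbitrarily. For each edge $e=\{s,t\}$ we require an $(s,t)$-flow $\varphi^e\in\mathbb R^E$ of variable value $g_e$:

$$
\varphi^e(\delta^+(v))-\varphi^e(\delta^-(v))=
\begin{cases} g_e&\text{if } v=s,\\ -g_e&\text{if } v=t,\\ 0&\text{otherwise,}\end{cases}
\qquad -z^f_e\le\varphi^e_f\le z^f_e\quad(f\in E). \tag{3}
$$

These flows will express that a cycle through an edge of a cut crosses the cut again. The same fact underlies Seymour's cycle cone [15] and its use by Barahona [4]. Finally we set

$$
x=\sum_{f\in E}z^f+w-g,\qquad x\ge0,\qquad x(\delta(u))=1\quad(u\in V). \tag{4}
$$

Let $Q^+$ be the projection of (2)–(4) onto the $x$-variables. The system has size $|E|(\sigma+2|E|+2)$.

**Proposition 2.1.**

1. *Every inequality $x(\delta(U))\ge1$ that is valid for $Q$ is valid for $Q^+$. In particular, $Q\subseteq P(G)$ implies $Q^+\subseteq P(G)$.*
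2. *If $M$ is a perfect matching with $\chi^M\in Q$, then $Q^+$ contains every $x\in P(G)$ with $\|x-\chi^M\|_1\le1$.*

*Proof.* Let $C=\delta(U)$ and suppose that $x(C)\ge1$ is valid for $Q$. By Farkas' lemma, (2) implies $z^f(C)\ge w_f$ for every edge $f$. For $e\in C$, the flow $\varphi^e$ has to cross $C$, so (3) implies $\sum_{f\in C}z^f_e\ge g_e$. We apply the first bound to the columns outside $C$ and the second to the remaining entries:

$$
\sum_{f\in E}z^f(C)=\sum_{f\notin C}z^f(C)+\sum_{e\in C}\sum_{f\in C}z^f_e\ \ge\ 1-w(C)+g(C).
$$

By (4), this says that $x(C)\ge1$.

For the second claim, let $N\ne M$ be a perfect matching and let $L_N=|M\triangle N|$. Put

$$
w=\frac{1}{L_N}\chi^{M\triangle N},\qquad z^f=w_f\,\chi^M,\qquad g=\frac{2}{L_N}\chi^{M\setminus N}.
$$

Since $\chi^M\in Q$, there are vectors $y^f$ that satisfy (2). An edge $e\in M\setminus N$ lies on a cycle of $M\triangle N$, and each edge $f$ of this cycle has capacity $z^f_e=1/L_N$. The cycle consists of two edge-disjoint paths between the ends of $e$, which together carry a flow of value $g_e$. All other edges have $g_e=0$ and receive the zero flow. The point given by (4) is

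$$
x^N=\chi^M+\frac1{L_N}\left(\chi^N-\chi^M\right).
$$

It lies in $P(G)$, so it satisfies the remaining constraints of (4). Hence $x^N\in Q^+$. Also $\chi^M\in Q^+$: choose $e\in M$, put $w=g=\chi^{\{e\}}$ and $z^f=w_f\chi^M$, and send one unit along $e$.

Now let $x=\sum_N\mu_N\chi^N$ be a convex combination of perfect matchings with $\|x-\chi^M\|_1\le1$. The distance to $\chi^M$ is an affine function on $[0,1]^E$, so $\sum_{N\neq M}\mu_NL_N\le1$. Therefore

$$
x=\chi^M+\sum_{N\ne M}\mu_NL_N\,(x^N-\chi^M)
$$

is a convex combination of $\chi^M$ and the points $x^N$. ∎

It follows that testing a family of perfect matchings is not much more expensive than enclosing it.

**Theorem 2.1.** *Let $\mathcal F$ be a nonempty family of perfect matchings of $G$. Let $\sigma$ be the smallest size of a formulation of a polyhedron that contains $\chi^M$ for all $M\in\mathcal F$ and satisfies every odd cut inequality that is active at some member of $\mathcal F$. Let $\tau$ be the smallest size of a formulation of a polyhedron that tests all members of $\mathcal F$. Then*

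$$
\sigma\le\tau\le|E|(\sigma+2|E|+2).
$$

*Proof.* Suppose that $R$ tests $M$ and that $x(\delta(U))\ge1$ is an odd cut inequality active at $\chi^M$. Then $M$ has maximum weight for $c=-\chi^{\delta(U)}$, so the inequality is valid for $R$. This shows $\sigma\le\tau$.

Conversely, let $Q$ attain $\sigma$ and let $M\in\mathcal F$. By Proposition 2.1 and (4), the polytope $Q^+$ contains $\chi^M$ and satisfies all constraints of (1) that are active there. If $M$ has maximum weight, then by duality $\chi^M$ is optimal subject to these constraints alone, and hence over $Q^+$. If some perfect matching $N$ is heavier, then $x^N\in Q^+$ is better than $\chi^M$. ∎

If $H$ is a bipartite spanning subgraph of $G$, then $P(H)$ is described by equations and nonnegativity constraints. If $H$ is planar, then $P(H)$ has a compact formulation by a result of Barahona [3]. Taking $Q=P(H)$ gives the following.

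**Corollary 2.1.** *Let $H$ be a spanning subgraph of an arbitrary graph $G$. If $H$ is bipartite or planar, then one compact linear program tests, for every perfect matching contained in $H$, whether it has maximum weight in $G$. For bipartite $H$ its size is $O(|E|^2)$.*

The active cone of one matching contains $P(G)$, whereas the polytope of Corollary 2.1 is contained in $P(G)$. No relaxation of $P(G)$ could take its place.

**Proposition 2.2.** *Let $n$ be divisible by 4, and split the nodes of $K_n$ into halves $V_1$ and $V_2$. If $R\supseteq P(K_n)$ tests all perfect matchings between $V_1$ and $V_2$, then every formulation of $R$ has size $2^{\Omega(n)}$.*

*Proof.* Fix a perfect matching $N$ of $V_2$. Let $R'$ arise from $R$ by adding the degree equations, the inequalities $x\ge0$, and the equations $x_e=1$ for $e\in N$.

Let $U\subseteq V_1$ be odd, and let $U'$ consist of $U$ and the ends of $(|U|-1)/2$ edges of $N$. Then $|U'\cap V_1|=|U'\cap V_2|+1$, so some perfect matching between $V_1$ and $V_2$ has exactly one edge in $\delta(U')$. Hence $x(\delta(U'))\ge1$ is valid for $R$. On $R'$ this is the odd cut inequality of $U$ in the complete graph on $V_1$. Since $R\supseteq P(K_n)$, the polytope $R'$ is a copy of $P(K_{n/2})$, and the bound of [14] applies. ∎

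## 3. Large neighborhoods of one perfect matching

Fix a perfect matching $M$ and integers $q\ge1$ and $k\ge2$. For $x\in P(G)$, call an edge $m\in M$ *heavy* if $x_m\ge1/k$ and *light* otherwise. Let $X$ be the set of points of $P(G)$ with at most $q$ light edges. This set is in general not convex.

**Theorem 3.1.** *There is a polytope $Q$ with $X\subseteq Q\subseteq P(G)$ that has a formulation of size $2^{O(q)}n^{O(k)}$.*

Enumerating the possible sets of light edges would cost a factor $n^{O(q)}$. The point of the theorem is that $q$ does not appear in the exponent of $n$.

We use the connection between formulations and communication protocols [18, 9]. Alice holds an odd set $U$ and Bob holds a point $x\in X$. A *rectangle* is the product of a family of odd sets and a subset of $X$. The *nonnegative rank* of a function on a rectangle, or *rank* for short, is the least $\rho$ for which the function can be written as $\sum_{j=1}^{\rho}\alpha_j(U)\beta_j(x)$ with all $\alpha_j,\beta_j\ge0$.

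The rank is subadditive and does not grow under restriction to a subrectangle. A deterministic protocol with $\gamma$ bits partitions a rectangle into at most $2^\gamma$ rectangles, one for each transcript. If a function has rank at most $\rho$ on each part, then it has rank at most $2^\gamma\rho$ on the whole.

The function of interest is the slack $S(U,x)=x(\delta(U))-1$.

**Observation 3.1** (Yannakakis [18]). *If $S$ has rank $\rho$ on all pairs $(U,x)$, then some polytope between $X$ and $P(G)$ has a formulation of size $\rho+|E|$.*

Indeed, replace each odd cut inequality in (1) by the equation $x(\delta(U))-1=\sum_j\alpha_j(U)\beta_j$, where the $\beta_j$ are new nonnegative variables.

**Lemma 3.1.** *The following holds on any rectangle.*

1. *Let $H$ be a fixed edge set contained in every cut $\delta(U)$. Let $v\in\mathbb R^E_{\ge0}$ depend only on $x$ and satisfy $v(H)\ge1$. Then $v(\delta(U))-1$ has rank at most $|E|+1$.*
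2. *Let each $x$ determine an undirected network on $V\cup\{s,t\}$ in which every $(s,t)$-cut has capacity at least 1. Then the capacity of the cut defined by $U\cup\{s\}$, minus 1, has rank at most $(n+2)^2$.*

*Proof.* The first function equals $(v(H)-1)+\sum_{e\notin H}\chi^{\delta(U)}_e v_e$. For the second, let $\kappa_{uv}$ be the capacities. By the max-flow min-cut theorem there is an $(s,t)$-flow of value 1, which we write with $\varphi_{uv}=-\varphi_{vu}$. The function is the sum of the nonnegative numbers $\kappa_{uv}-\varphi_{uv}$ over all $u\in U\cup\{s\}$ and $v\notin U\cup\{s\}$. ∎

### The protocol

We may assume $q,k\le n$, since otherwise (1) is small enough. Put $d=2k$ and $p=\lceil2d\log_2n\rceil$. Two objects are fixed in advance.

- **Hash functions.** We fix $O(e^qq\log n)$ maps $h:M\to\{1,\dots,q\}$ such that every set of at most $q$ edges of $M$ is mapped injectively by one of them. Random maps suffice: there are at most $n^q$ such sets, and a random map is injective on a given one with probability at least $q!/q^q\ge e^{-q}$.
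- **Labels.** We fix vectors $\lambda(m)\in\mathbb F_2^p$, $m\in M$, such that no nonempty set of at most $2d$ edges has label sum zero. As in the Gilbert–Varshamov bound, they can be chosen greedily, because each new label must avoid at most $n^{2d-1}<2^p$ sums.

Call an edge of $M$ *split* if it lies in $\delta(U)$. The number of split edges is odd. Alice *announces* a split edge by sending the edge and its end in $U$. We order the nodes, and all choices below are made by fixed rules.

**Step 1.** Bob names a hash function $h$ that is injective on the light edges. We call the sets $h^{-1}(i)$ *classes*.

**Step 2.** As long as some class contains two unannounced split edges, Alice announces two such edges. At least one of them is heavy. If $d$ pairs have been announced, the protocol *stops early*.

**Step 3.** Alice sends the set $I$ of classes that contain an unannounced split edge. For $i\in I$ this edge is unique, and we denote it by $a_i$. For each $i\in I$ she sends one bit, which tells whether the smaller or the larger end of $a_i$ lies in $U$. She also sends $\sum_{i\in I}\lambda(a_i)$.

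For each $i\in I$, Bob privately chooses a guess $b_i$ among the unannounced edges of class $i$. He takes the light one if there is one. A class $i\in I$ is *wrong* if $a_i\ne b_i$. By construction,

$$
\text{if } i \text{ is wrong, then } a_i \text{ is heavy and } b_i \text{ is not split.} \tag{5}
$$

The last step uses a *search*, which is the halving protocol for the Karchmer–Wigderson game of parity [11]. Suppose that both players know a set $I'\subseteq I$, that Bob knows $\sum_{i\in I'}\lambda(a_i)$, and that this sum differs from $\sum_{i\in I'}\lambda(b_i)$. Bob names a coordinate in which the sums differ. Alice sends this coordinate of her sum over the first half of $I'$, and Bob names a half on which their sums differ in this coordinate. They continue until a single class $i$ remains, which must be wrong. Then Alice announces $a_i$ and Bob sends $b_i$. The search costs $O(\log n)$ bits, and afterwards Bob knows Alice's sum over $I'\setminus\{i\}$.

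**Step 4.** As long as the two label sums over $I$ differ, the players perform a search and delete the class found from $I$. If $d$ searches have been performed, the protocol stops early. Otherwise it ends when Bob reports that

$$
\sum_{i\in I}\lambda(a_i)=\sum_{i\in I}\lambda(b_i). \tag{6}
$$

The protocol uses $O(q+d\log n)$ bits. It therefore suffices to bound the rank of $S$ by $2^{O(q)}n^{O(d)}$ on the rectangle of each transcript. Let $H$ be the set of announced edges. After an early stop, $H$ contains $d$ heavy edges. Then $x(H)\ge 2$, and Lemma 3.1(1) applies with $v=x$.

### The remaining rectangles

Fix a transcript that ends with (6). On its rectangle, $h$, $H$ and $I$ are constant. The edges $a_i$ depend only on $U$, and the edges $b_i$ depend only on $x$. Let $\omega(U,x)$ be the number of wrong classes that remain in $I$, and put

$$
Y=M\setminus\bigl(H\cup\{b_i\mid i\in I\}\bigr).
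$$

The split edges are those of $H$ and the edges $a_i$ with $i\in I$. Hence

$$
\delta(U)\cap Y=\{a_i\mid i\in I \text{ is wrong}\},\qquad \omega=|\delta(U)\cap Y|. \tag{7}
$$

Equation (6) does not guarantee that Bob's guesses are correct. The next lemma adapts the flow argument of [8] and gives the exact error that results from trusting them.

**Lemma 3.2.** *The function $S+2\omega$ has rank at most $(n+2)^2$.*

*Proof.* Each edge of $M\setminus Y$ has an *inner* end, predicted to lie in $U$, and an *outer* end. For an edge of $H$ these were announced. For $b_i$ we use the bit that Alice sent for $a_i$.

Give the edges of $G$ the capacities $x+\chi^Y$. Join a new node $s$ to all inner ends, and a new node $t$ to all outer ends, by edges of capacity 1. This network depends only on $x$.

Suppose that $W\cup\{s\}$, with $W\subseteq V$, defines a cut of capacity less than 1. Then $W$ contains all inner ends, no outer end, and both or neither of the ends of each edge of $Y$. The number $|M\setminus Y|=|H|+|I|$ is the number of split edges, so it is odd. Hence $|W|$ is odd and $x(\delta(W))\ge1$, a contradiction. Thus Lemma 3.1(2) applies.

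Consider now the cut defined by $U\cup\{s\}$. By (7), the edges of $G$ contribute $x(\delta(U))+\omega$. The predictions are correct for $H$ and for the classes that are not wrong. If $i$ is wrong, then by (5) both ends of $b_i$ lie on the same side, so exactly one of its two new edges is cut. The total capacity is $x(\delta(U))+2\omega$. ∎

To remove this error, we use that under (6) one wrong class forces many.

**Lemma 3.3.** *If a wrong class in $I$ is known to both players, then with $O(d\log n)$ further bits they can exchange $a_i$ and $b_i$ for $d$ distinct wrong classes in $I$.*

*Proof.* They first exchange $a_i$ and $b_i$ for the known class. Suppose that they have done so for $j$ wrong classes, where $1\le j<d$. By (6), Bob knows Alice's label sum over the other classes of $I$. It differs from his own by the label sum of $2j$ distinct edges, which is nonzero. A search therefore finds another wrong class. ∎

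*Proof of Theorem 3.1.* For a linear form $\ell:\mathbb F_2^p\to\mathbb F_2$, let $D_\ell(U,x)=1$ if $\ell(\lambda(a_i))\ne\ell(\lambda(b_i))$ for some $i\in I$, and let $D_\ell(U,x)=0$ otherwise. The players can evaluate $D_\ell$ with $q+O(\log n)$ bits: Alice sends her values, and Bob names a class in which his value differs, if there is one. Such a class is wrong.

Let $D=2^{-p}\sum_\ell D_\ell$ be the average over all $2^p=n^{O(d)}$ linear forms. Then

$$
S=(1-D)\,(S+2\omega)\;+\;D\left(S-\frac{\omega}{d}\right)\;+\;\omega\left(\Bigl(2+\frac1d\Bigr)D-2\right). \tag{8}
$$

We show that each of the three terms has rank $2^{O(q)}n^{O(d)}$.

*First term.* It suffices to consider $(1-D_\ell)(S+2\omega)$ for one form $\ell$. The players evaluate $D_\ell$. On each resulting rectangle the function is either zero or equal to $S+2\omega$, so Lemma 3.2 applies.

*Second term.* It suffices to consider $D_\ell(S-\omega/d)$ for one form $\ell$. The players evaluate $D_\ell$. If the value is 0, the function vanishes. Otherwise they know a wrong class and apply Lemma 3.3. On each resulting rectangle, the $d$ exchanged edges $a_i$ form a fixed set $H'\subseteq\delta(U)\cap Y$.

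Let $Y'$ be the set of heavy edges in $Y$, and put $v=x-\frac1d\chi^{Y'}$. Heavy edges have value at least $2/d$, so $v\ge0$ and $v_m\ge1/d$ for $m\in Y'$. By (5) and (7) we have $\delta(U)\cap Y'=\delta(U)\cap Y$. Hence $v(H')\ge1$ and $S-\omega/d=v(\delta(U))-1$. Now Lemma 3.1(1) applies.

*Third term.* By (7), $\omega$ is the sum over $m\in M$ of the indicator functions of the subrectangles defined by $m\in\delta(U)$ and $m\in Y$. It suffices to bound the rank of $(2+\frac1d)D-2$ on one of them. There the class $h(m)$ is wrong, so the players can apply Lemma 3.3.

On each resulting rectangle, the $d$ vectors $\lambda(a_i)+\lambda(b_i)$ of the exchanged classes are fixed. They are linearly independent by the choice of the labels. Let $L$ be the set of the $2^{p-d}$ linear forms that vanish on all of them. For $\ell\notin L$ we have $D_\ell=1$ throughout the rectangle. Therefore

$$
\Bigl(2+\frac1d\Bigr)D-2=\frac{1-(2d+1)2^{-d}}{d}+\Bigl(2+\frac1d\Bigr)2^{-p}\sum_{\ell\in L}D_\ell .
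$$

The constant on the right is positive because $d\ge4$. Each $D_\ell$ has rank at most $2^qn^{O(1)}$, by the protocol that evaluates it. This gives the bound for the third term.

Thus $S$ has rank $2^{O(q)}n^{O(d)}$ on the rectangle of every transcript, and hence on all pairs $(U,x)$. Since $d=2k$, Observation 3.1 completes the proof. ∎

### Optimality of the bound

Let $P_{\mathrm{mat}}(\nu)$ be the convex hull of all matchings of $K_\nu$. Sinha [16, Theorem 1.2] proved that there is an absolute constant $0<\alpha<1$ with the following property. If $2/\nu\le\varepsilon\le1$ and a polytope $K$ satisfies $P_{\mathrm{mat}}(\nu)\subseteq K\subseteq(1+\varepsilon)P_{\mathrm{mat}}(\nu)$, then every formulation of $K$ has size at least $\binom{\nu}{\lfloor\alpha/\varepsilon\rfloor}$.

**Proposition 3.1.** *Let $M$ be a perfect matching of $K_n$, and let $Q\subseteq P(K_n)$ be a polytope.*

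1. *If $q\le n/2$ and $Q$ contains $\chi^N$ for all perfect matchings $N$ with $|M\setminus N|\le q$, then every formulation of $Q$ has size $2^{\Omega(q)}$.*
2. *If $2\le k\le\sqrt n$ and $Q\supseteq\frac1k\chi^M+(1-\frac1k)P(K_n)$, then every formulation of $Q$ has size $n^{\Omega(k)}$.*

*Proof.* In the first case, setting $x_m=1$ for $n/2-q$ edges of $M$ leaves a copy of $P(K_{2q})$, and [14] applies.

In the second case, let $V_1$ contain one end of each edge of $M$, and let $\pi$ be the projection onto the edges inside $V_1$. Every matching on $V_1$ extends to a perfect matching of $K_n$ with no further edge inside $V_1$. Hence $\pi(P(K_n))=P_{\mathrm{mat}}(n/2)$. Since $\pi(\chi^M)=0$, the polytope $K=\frac{k}{k-1}\pi(Q)$ satisfies Sinha's hypothesis with $\nu=n/2$ and $\varepsilon=1/(k-1)$.

The size is therefore at least $(\sqrt n/2)^{\lfloor\alpha(k-1)\rfloor}$, which is $n^{\Omega(k)}$ when $\alpha(k-1)\ge1$. For the finitely many smaller values of $k$, the size is at least $\dim Q=\Omega(n^2)$. ∎

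A polytope between $X$ and $P(K_n)$ has both containment properties. For $q\le n/2$ and $k\le\sqrt n$, its size is at least the geometric mean of the two bounds, which is $2^{\Omega(q)}n^{\Omega(k)}$. So Theorem 3.1 is optimal in this range, up to the constants in the exponents.

**Corollary 3.1.** *Let $M$ be a perfect matching of $G$, let $r>0$, and let $k\ge2$ be an integer.*

1. *The polytope $\{x\in P(G)\mid \|x-\chi^M\|_1\le r\}$ has a formulation of size $2^{O(r)}n^{O(1)}$. For $G=K_n$ and $r\le n$, size $2^{\Omega(r)}$ is necessary. Thus for $K_n$ it has a compact formulation if and only if $r=O(\log n)$.*
2. *The polytope $\{x\in P(G)\mid \|x-\chi^M\|_\infty\le1-1/k\}$ has a formulation of size $n^{O(k)}$. For $G=K_n$ and $k\le\sqrt n$, size $n^{\Omega(k)}$ is necessary.*

*Proof.* On $P(G)$ we have $\|x-\chi^M\|_1=2\sum_{m\in M}(1-x_m)$. A point of the first polytope therefore has at most $r$ edges $m\in M$ with $x_m<1/2$. Apply Theorem 3.1 with $q=\lceil r\rceil$ and $k=2$, and add the inequality $2\sum_{m\in M}(1-x_m)\le r$.

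A point of the second polytope has no light edge. Apply the theorem with $q=1$ and add the bounds on the coordinates.

The lower bounds follow from Proposition 3.1, with $q=\lfloor r/2\rfloor$ in the first case. ∎

The second polytope also measures how far $M$ is from being optimal. Suppose that, for some $c\in\mathbb R^E$, the best perfect matching is heavier than $M$ by $\Delta$. Then the maximum of $c^Tx-c(M)$ over this polytope lies between $(1-1/k)\Delta$ and $\Delta$.

## Concluding remarks

### T-joins

Section 2 extends to $T$-joins for $T\ne\emptyset$. The $T$-join polyhedron is given by $x\ge0$ and $x(\delta(U))\ge1$ for $|U\cap T|$ odd [7]. Let $Q$ be contained in it, and omit the degree equations from (4). The first part of Proposition 2.1 is unchanged. The flows for the points $x^N$ require only that every edge of $M\triangle N$ lies on a cycle of $M\triangle N$, and this holds for any two $T$-joins. Thus, for nonnegative weights, a $T$-join in $Q$ has minimum weight if and only if it minimizes the weight over $Q^+$.

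### How many linear programs test all perfect matchings?

One active cone for each perfect matching of $K_n$ gives $2^{\Theta(n\log n)}$ linear programs. Faenza, Fiorini, Grappe and Tiwary [9] showed that $2^{n/2}n^{O(1)}$ complete bipartite subgraphs suffice to contain every perfect matching in one of them. By Corollary 2.1, this many linear programs of size $O(n^4)$ test all perfect matchings.

If the tests are compact subpolytopes of $P(K_n)$, then $2^{\Omega(n)}$ of them are needed. Indeed, the convex hull of their union is $P(K_n)$. By [2] it has a formulation whose size is linear in their total size, so the bound of [14] applies.

### Open problems

For one matching, a compact formulation reaches $\ell_1$-distance $\log n$. For a general family we have proved only distance 1, and we do not know the largest possible distance. A related question is whether some polytope between $\frac12P(K_{n/2,n/2})+\frac12P(K_n)$ and $P(K_n)$ has a compact formulation.

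Proposition 2.1 also makes use of the integrality of $\chi^M$. We leave open whether every subpolytope of $P(G)$ with a compact formulation, including its fractional vertices, has a neighborhood in $P(G)$ with a compact formulation.

## References

[1] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM* 42 (1995), 844–856.

[2] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89 (1998), 3–44.

[3] F. Barahona. On cuts and matchings in planar graphs. *Math. Program.* 60 (1993), 53–68.

[4] F. Barahona. Reducing matching to polynomial size linear programming. *SIAM J. Optim.* 3 (1993), 688–695.

[5] G. Braun and S. Pokutta. The matching polytope does not admit fully-polynomial size relaxation schemes. *Proc. SODA 2015*; arXiv:1403.6710.

[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards* 69B (1965), 125–130.

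[7] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Program.* 5 (1973), 88–124.

[8] F. Eisenbrand and P. Ventura. A compact linear program for testing optimality of perfect matchings. Report R. 573, 2002; *Oper. Res. Lett.* 31 (2003), 429–434.

[9] Y. Faenza, S. Fiorini, R. Grappe and H. R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. *Math. Program.* 153 (2015), 75–94.

[10] V. Kaibel, K. Pashkovich and D. O. Theis. Symmetry matters for sizes of extended formulations. *SIAM J. Discrete Math.* 26 (2012), 1361–1382.

[11] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3 (1990), 255–265.

[12] P. Kolman, M. Koreček and H. R. Tiwary. Virtual extended formulations from efficient optimization. arXiv:2612.21167, 2026.

[13] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.* 1 (1991), 166–190.

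[14] T. Rothvoß. The matching polytope has exponential extension complexity. *J. ACM* 64 (2017), Article 41.

[15] P. D. Seymour. Sums of circuits. In *Graph Theory and Related Topics*, Academic Press, 1979, 341–355.

[16] M. Sinha. Lower bounds for approximating the matching polytope. *Proc. SODA 2018*; arXiv:1711.10145.

[17] M. Walter and S. Weltge. Extended formulations for radial cones. *Oper. Res. Lett.* 47 (2019); arXiv:1805.10325.

[18] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43 (1991), 441–466.
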